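\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ai}{\operatorname{Ai}}

\title{Sharp accuracy bounds for replica-mean-field models of any order\\ on feedforward trees of counting neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A replica-mean-field model cuts a spiking network into constituents that are solved exactly and exchange Poisson spike trains. Baccelli and Taillefumier enlarged these constituents from single neurons to pairs. We determine how much is gained by enlarging them to $k$ neurons, for linear Galves--L\"ocherbach neurons without relaxation on trees where each nonroot neuron has one presynaptic neuron.
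$(i)$ For arbitrary positive weights and reset rates, an explicit scalar recursion gives the true stationary rates up to a universal factor. A partition that splits the path from the root to a neuron into $m$ segments overestimates its rate by at most a constant factor, and underestimates it by a factor $O(\sqrt m)$.
$(ii)$ This is sharp. There is a chain of $n$ neurons on which every model of order $k\le n$, even with overlapping constituents, errs by a factor at least of order $\sqrt{n/k}$. For partitions of the binary tree with $n$ levels, the optimal worst-case factor is of order $\sqrt{n/\log(k+1)}$.
$(iii)$ On a long homogeneous chain with weight $\mu$ and reset rate $r$, the mean rate is asymptotic to $0.729\ldots\,(r\mu^2)^{1/3}$ as $\mu/r\to\infty$, whereas every model of fixed order predicts $O(\sqrt{r\mu})$. We compute the best prefactor at each order. Pairs improve on single neurons by the factor $2/\sqrt3$.
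\end{abstract}

\section{Introduction}
This work is about the accuracy of Poisson approximations for intensity-based neural networks. In the linear Galves--L\"ocherbach (LGL) model \cite{GL,BT19}, a neuron fires at a stochastic rate that is raised by incoming spikes and reset by its own. Stationary rates can rarely be computed in networks of more than two neurons. One therefore replaces the network with a simpler system, and one needs to know how far the rates of the two systems can be from each other.

\subsection{Background}
The replica-mean-field (RMF) approach of Baccelli and Taillefumier \cite{BT19} drives each neuron with independent Poisson trains whose rates are determined self-consistently. In \cite{BT21}, the same authors solve the stationary problem for two interacting neurons with Poisson inputs. They use this solution to build pair-partition and all-pair models, and they leave a systematic study of pair-based models to future work. Their simulations, carried out without relaxation, show good agreement on a feedforward tree of pairs of depth seven, where pairs improve the first-order rates only slightly. They suggest that sparse feedforward connectivity is a favorable case for the method.

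The natural next step is to use constituents of $k$ neurons, possibly overlapping. The resulting hierarchy is exact once $k$ is the size of the network. The question is what it achieves before that point.

\subsection{Aim and Contributions}
Our aim is to answer this question for feedforward trees of \emph{counting neurons}, that is, LGL neurons without relaxation and with positive reset rates. In our trees, each nonroot neuron has a single presynaptic neuron, so that siblings do not interact. We prove three results.

$(i)$ For arbitrary parameters, the true rates agree up to a universal factor with the solution of the recursion
\[
\gamma_i=r_i+\gamma_{i-1}\bigl(1+\gamma_{i-1}^2/\mu_i^2\bigr)^{-1/4},
\]
where $i-1$ is the parent of $i$, $\mu_i$ is the weight between them, and $r_i$ is the reset rate. If a partition splits the path from the root to a neuron into $m$ segments, the ratio of the true rate to the RMF rate lies between a constant and a constant times $\sqrt m$ (Theorem~\ref{th:rates}).

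$(ii)$ The square root cannot be removed. On chains of $n$ neurons, the best model of order $k$ has a worst-case error factor of order $\sqrt{n/k}$, and overlapping constituents do not help. On binary trees with $n$ levels, the best partition has a worst-case factor of order $\sqrt{n/\log(k+1)}$. To guarantee a bounded factor there, constituents must have a size that is a positive power of the size of the network (Theorem~\ref{th:lower}).

$(iii)$ On long homogeneous chains, every fixed order gives the wrong strong-coupling exponent. The mean rate grows as $\mu^{2/3}$ (Theorem~\ref{th:airy}), whereas RMF rates grow at most as $\mu^{1/2}$. We find the best prefactor at each order, and we show that a bounded error factor is achievable exactly when $k$ is at least of order $(\mu/r)^{2/3}$ (Theorem~\ref{th:exponent}).

We make no attempt to optimize the universal constants. The recursion describes orders of magnitude and is not proposed as a numerical method.

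\subsection{Methodology}
We regard spikes as particles that travel down the tree with independent exponential delays and are erased by resets. Depth then plays the role of time, and the spike trains resemble coalescing random walks. Coalescence depletes the short interspike intervals, which protects the surviving spikes. An RMF model recreates short intervals each time it substitutes a Poisson train, and so it loses too many spikes.

The system is not one of coalescing walks, because a neuron fires faster when it holds several inputs. In particular, the interspike intervals do not obey the closed equation available for such walks. Our main technical observation is that the time gained through this acceleration is controlled by the rate of erasures, whose sum along a path is bounded by conservation of spikes. This yields an inequality for the second moment of the intervals that holds for any stationary input. We combine it with collision estimates in an induction over scales.

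\subsection{Structure}
Section~\ref{sec:model} defines the networks and the RMF models of order $k$. Section~\ref{sec:analysis} estimates spike losses and waiting times. Section~\ref{sec:rates} derives the stationary rates from these estimates. Section~\ref{sec:lower} proves the lower bounds and gives two examples showing that the guarantee in $(i)$ fails outside trees. The facts we need from Palm calculus are in the Appendix.

\subsection{Related work}
Convergence of finite-replica systems to their Poisson limit is proved in \cite{BDT} in discrete time and in \cite{Dav} for LGL networks without relaxation. Extensions of the RMF approach to inhibition are studied in \cite{YT,Pap}. The convergence results concern the distance between the replica system and its limit. Our subject is the distance between that limit and the original network, which is assessed by simulation in \cite{BT19,BT21,YT}. We know of no earlier bounds on it that are uniform in the weights or sharp in the order $k$. That waves in cyclic networks limit first-order models is pointed out in \cite{BT19}.

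The mechanism behind our bounds is classical for one-dimensional coalescence. Bounding a density by pairing nearby particles goes back to Bramson and Griffeath \cite{BG}. For coalescing diffusions with particle input, the cube-root law and its Airy constant were obtained by Doering and ben-Avraham \cite{DbA}; see also \cite{AMbA}. Our test function in Section~\ref{ssec:airy} solves an adjoint of their interval equation. Closure schemes for diffusion-limited coalescence are examined in \cite{LDbA}. In queueing theory, the closest model is the linear loss network of Mom\v{c}ilovi\'c and Squillante \cite{MS}. These models do not have the acceleration described above. What we add is its control, the two-sided estimates for arbitrary heterogeneous parameters, and the matching bounds for the RMF hierarchy.

\section{The stationary regime of a feedforward tree}\label{sec:model}

This section sets up the objects to be compared. Section~\ref{ssec:count} describes counting neurons in terms of exponential clocks. Section~\ref{ssec:schemes} defines RMF models of order $k$. Section~\ref{ssec:cut} reduces partitioned trees to chains with cuts.

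\subsection{Counting-neuron models}\label{ssec:count}
A counting network has reset rates $r_i>0$ and weights $\mu_{ij}\ge0$. Neuron $i$ spikes with stochastic intensity
\[
\lambda_i(t)=r_i+\sum_{j\ne i}\mu_{ij}Q_{ij}(t),
\]
where $Q_{ij}(t)$ is the number of spikes of $j$ since the last spike of $i$. We call these spikes the \emph{pending inputs} of $i$. A finite counting network has a unique stationary regime \cite{BT19}, in which neuron $i$ has rate $\beta_i$.

A \emph{feedforward tree} is a network on a rooted tree in which the root has no input and every other neuron $i$ receives input only from its parent, with a weight $\mu_i>0$. We write $d_i=1/\mu_i$. A \emph{chain} is a tree with a single branch, numbered $1,2,\ldots$ from the root.

We use the following equivalent description. Every input to neuron $i$ starts an independent exponential clock of mean $d_i$. The neuron spikes whenever the clock of a pending input rings. It also emits \emph{spontaneous} spikes at the points of an independent Poisson process of rate $r_i$. Each spike removes all pending inputs. An input removed by its own clock is \emph{transmitted}, and any other is \emph{erased}. Since spontaneous spikes empty the neuron, this constructs the stationary output on the whole time axis from the stationary input.

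\subsection{Replica schemes of order $k$}\label{ssec:schemes}
We work directly with the self-consistency equations of RMF models.

\begin{definition}
A \emph{scheme of order $k$} is a family of sets of at most $k$ neurons, called constituents, that covers the network. For each constituent $U$ and each neuron $j\notin U$, it also specifies a probability vector $w_{U,j}$ on the constituents that contain $j$. A solution of the scheme is a family of \emph{estimates} $\hat\beta_i^U$, $i\in U$, such that $\hat\beta_i^U$ is the stationary rate of $i$ in the subnetwork $U$ when the neurons $j\notin U$ are replaced by independent Poisson trains of rates $\sum_V w_{U,j}(V)\hat\beta_j^V$. In a \emph{partition scheme}, the constituents are disjoint, and each neuron has a single estimate $\hat\beta_i$.
\end{definition}

The equations of \cite{BT19} form the partition scheme of order one. The pair-partition and all-pair equations of \cite{BT21} are schemes of order two.

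On a tree, $\hat\beta_i^U$ depends on the other estimates only through the nearest ancestor of $i$ outside $U$. If there is no such ancestor, then $\hat\beta_i^U=\beta_i$. Every scheme on a tree therefore has exactly one solution. We call the largest of all ratios $\beta_i/\hat\beta_i^U$ and $\hat\beta_i^U/\beta_i$ its \emph{error factor}.

\subsection{Reduction to cut chains}\label{ssec:cut}
Fix a partition scheme on a tree and a path starting at the root. An edge of the path is a \emph{cut} if its endpoints lie in different constituents. The cuts divide the path into \emph{segments}. In the associated \emph{cut chain}, neuron $i$ receives the spike train $N_{i-1}$ of its parent if their edge is not a cut. Otherwise, it receives an independent Poisson train of the same rate. The rates of the cut chain are the estimates of the scheme, and the original chain is the case without cuts. In the rest of this section, in Section~\ref{sec:analysis}, and in the proof of Theorem~\ref{th:rates}, we drop the hats and write $\beta_i$ for the rates of a cut chain.

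Let $\ell_i$ be the rate of erasures at neuron $i$, and let $Q$ be its stationary number of pending inputs. Each input is removed once, so that $\beta_{i-1}=\E[(r_i+\mu_iQ)Q]\ge\mu_i(\E Q)^2$. The equality here is a form of the second-moment identity of \cite{BT21}. As $\beta_i=r_i+\mu_i\E Q$, we have
\begin{equation}\label{eq:cons}
\beta_i=\beta_{i-1}+r_i-\ell_i
\qquad\text{and}\qquad
\beta_i\le r_i+\sqrt{\mu_i\beta_{i-1}} .
\end{equation}

The \emph{stretch} $(j,n]$ consists of the neurons $j+1,\ldots,n$. We set
\[
R_{j,n}=\sum_{j<i\le n}r_i,\qquad \sigma_{j,n}^2=\sum_{j<i\le n}d_i^2,\qquad B_{j,n}=\beta_j+R_{j,n},\qquad L_{j,n}=\sum_{j<i\le n}\ell_i,
\]
and omit the indices when the stretch is fixed. By \eqref{eq:cons}, $\beta_n=B-L$ and $\beta_j-L\le\beta_i\le B$ for $j\le i\le n$. The stretch is \emph{uncut} if no cut joins two of its neurons. Its incoming edge may still be a cut.

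For a stationary train with points $t_q$ and intervals $g_q=t_q-t_{q-1}$, we write $\av{f_q}$ for the mean per unit time of the sum of the marks $f_q$. The \emph{mean waiting time} of the train is the mean time from $0$ to its next point. It equals $\av{g_q^2}/2$. Let $X_i$ be the mean waiting time of $N_i$, and let $X_i^*$ be that of the input to neuron $i+1$. Thus $X_i^*=1/\beta_i$ at a cut and $X_i^*=X_i$ otherwise. By \eqref{eq:palm} and the presence of spontaneous spikes,
\begin{equation}\label{eq:X}
1/\beta_i\le2X_i,\qquad X_i^*\le2X_i,\qquad X_i\le1/r_i .
\end{equation}

\section{Analysis of losses and waiting times}\label{sec:analysis}

This section contains the estimates on which all our results rest. In Section~\ref{ssec:loss}, we estimate losses by counting collisions, which bounds rates from above. In Section~\ref{ssec:one}, we bound the growth of the waiting time across one neuron. In Section~\ref{ssec:stretch}, we extend this bound to stretches, which bounds rates from below.

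\subsection{Losses via free trajectories}\label{ssec:loss}
Consider an uncut stretch $(j,n]$. Each input to neuron $j+1$ and each spontaneous spike in the stretch starts a \emph{particle}. Give each particle, in advance, an independent clock for every neuron that it has yet to cross. Its \emph{free trajectory} stays at each of these neurons for the duration of the corresponding clock. The particle follows this trajectory until it is erased or leaves neuron $n$.

Two particles \emph{meet} if their free trajectories occupy the same neuron at the same time, or if one is born at the neuron occupied by the free trajectory of the other. If two particles meet, at least one of them is erased. Conversely, an erased particle meets the particle whose spike erases it, and different erasures give different pairs.

Let $e_i,e_i'$ be the clocks of two inputs arriving at times $0$ and $g>0$. They meet if and only if the second enters some neuron before the first leaves it. This is the event $g<M$, where
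\begin{equation}\label{eq:M}
M=\max_{j<s\le n}\Bigl(\sum_{j<i\le s}e_i-\sum_{j<i<s}e'_i\Bigr).
\end{equation}

\begin{lemma}\label{lem:loss}
Consider an uncut stretch whose input has rate $\beta$ and intervals $g_q$. Then $L\ge\frac1{96}\av{\mathbf 1\{g_q\le\sigma\}}$. If the input is Poisson, then
\begin{gather}
L\ge\tfrac1{96}\,\beta\bigl(1-e^{-\beta\sigma}\bigr),\label{eq:Llow}\\
\beta^2\E M-\tfrac32\beta^3\E M^2\le L\le\beta^2\E M+6\sigma(2\beta R+R^2)\le6\sigma B^2 .\label{eq:Lup}
\end{gather}
\end{lemma}

\begin{proof}
Let $W_s=\sum_{j<i\le s}(e_i-e_i')$. The variable $W_n$ is symmetric, with $\E W_n^2=2\sigma^2$ and $\E W_n^4=12\sigma^4+12\sum d_i^4\le24\sigma^4$. The Paley--Zygmund inequality gives $\Prob(W_n^2>\sigma^2)\ge1/24$. Since $M\ge W_n$, we get $\Prob(M>\sigma)\ge1/48$. Every meeting pair of consecutive inputs contains an erased particle, and a particle belongs to only two consecutive pairs. This proves the first claim and \eqref{eq:Llow}.

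In this count, a particle appears twice only if it meets both of its neighbors. For Poisson input, this gives
\[
L\ge\beta\,\E[1-e^{-\beta M}]-\beta\,\E[(1-e^{-\beta M})(1-e^{-\beta M'})],
\]
where $M'$ has the law of $M$. The first inequality in \eqref{eq:Lup} follows from $x-x^2/2\le1-e^{-x}\le x$ and $\E[MM']\le\E M^2$.

For the upper bound, Doob's inequality gives
\[
\E M\le\E\max_s|W_s|+\Bigl(\sum_i\E e_i'^2\Bigr)^{1/2}\le3\sqrt2\,\sigma\le5\sigma .
\]
The same bound holds for the variable $M_b$ associated with $(b,n]$, where $M_n=0$. We bound $L$ by the rate of meeting pairs. The particles come from independent Poisson sources, of rates $\rho_j=\beta$ and $\rho_b=r_b$ for $j<b\le n$. Pairs from the same source $b$ meet at rate $\rho_b^2\E M_b$. Now take a particle from source $a<b$. A particle born at $b$ meets it either by being born during its stay at $b$, or at a later neuron. The birth times for which this happens have mean Lebesgue measure at most $d_b+2\E M_b\le11\sigma$. Such pairs thus meet at rate at most $11\sigma\rho_a\rho_b$. Summing over the sources completes the proof.
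\end{proof}

The lower bound on losses survives the introduction of cuts, in the following form.

\begin{lemma}\label{lem:drop}
Let $c=1/384$. For every stretch $(j,n]$ of a cut chain,
\[
\beta_n\le R+\max\{(1-c)\beta_j,\ 4/\sigma\}.
\]
\end{lemma}

\begin{proof}
If the claim fails, then $\beta_j\sigma>4$ and $L<c\beta_j$. In particular, all rates in the stretch are at least $\beta_j/2$. The cuts split the stretch into uncut pieces with parameters $\sigma_1,\sigma_2,\ldots$, and $\sum_\alpha\sigma_\alpha\ge\sigma$.

If $\sigma_1\ge\sigma/2$, the input to the first piece satisfies $\av{\mathbf 1\{g_q>\sigma_1\}}\le\av{g_q}/\sigma_1=1/\sigma_1\le\beta_j/2$. Lemma~\ref{lem:loss} then gives $L\ge\beta_j/192$. Otherwise, $\sum_{\alpha\ge2}\sigma_\alpha\ge\sigma/2$. These later pieces have Poisson inputs, so that \eqref{eq:Llow} and the subadditivity of $1-e^{-x}$ give
\[
L\ge\frac{\beta_j}{192}\sum_{\alpha\ge2}\bigl(1-e^{-\beta_j\sigma_\alpha/2}\bigr)\ge\frac{\beta_j}{192}(1-e^{-1}).
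\]
Both cases contradict $L<c\beta_j$.
\end{proof}

\subsection{Waiting times across one neuron}\label{ssec:one}
Fix a neuron $i\ge2$, with input times $t_q$ and clocks $e_q$. Let $D_q$ be its first spike after $t_q$. The sequence $D_q$ is nondecreasing, and $h_q=t_q+e_q-D_q\ge0$ is the time that input $q$ gains over its own clock.

Let $t_q+\omega_q$ be the first spike after $t_q$ when $e_q$ is replaced by $\infty$. Then $\omega_q$ is independent of $e_q$, and $h_q=(e_q-\omega_q)^+$. Moreover, $h_q>0$ exactly when the input is erased. By lack of memory,
\begin{equation}\label{eq:h}
\av{h_q}=d_i\ell_i\qquad\text{and}\qquad\av{h_q^2}=2d_i^2\ell_i .
\end{equation}
This identity ties the acceleration to the losses and leads to the first bound below. The second bound will be used when $d_i$ is large.

\begin{lemma}\label{lem:one}
Write $\psi_\rho(x)=1/(1/x+\rho)$. For every neuron $i\ge2$ of a cut chain,
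\begin{align}
X_i&\le\psi_{r_i/2}\Bigl(\bigl(\sqrt{X^*_{i-1}+\beta_{i-1}d_i^2}+d_i\sqrt{\ell_i}\,\bigr)^2\Bigr),\label{eq:small}\\
X_i&\le4X_{i-1}+4\sqrt{d_iX_{i-1}} .\label{eq:big}
\end{align}
\end{lemma}

\begin{proof}
Let $Z(s)=\min\{t_q+e_q-s: D_q>s\}$. This is the time until the first ring among the inputs that are pending at $s$ or arrive later. It is independent of the spontaneous spikes after $s$. The time to the next spike is the minimum of $Z(s)$ and the time to the next spontaneous spike. Let $z=\E Z(0)$. Jensen's inequality and the bound $1/(1-e^{-x})\ge1/x+1/2$ give
\[
X_i=\E\,\frac{1-e^{-r_iZ(0)}}{r_i}\le\frac{1-e^{-r_iz}}{r_i}\le\psi_{r_i/2}(z).
\]
For $s\in[D_{q-1},D_q)$, we have $Z(s)\le t_q+e_q-s$. Integrating and using \eqref{eq:inv},
\[
2z\le\av{(t_q+e_q-D_{q-1})^2}=\av{(g_q+e_q-e_{q-1}+h_{q-1})^2}.
\]
The clocks are independent of the input, so that $\av{(g_q+e_q-e_{q-1})^2}=2X^*_{i-1}+2\beta_{i-1}d_i^2$. Minkowski's inequality and \eqref{eq:h} now yield \eqref{eq:small}.

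By \eqref{eq:inv} and the Cauchy--Schwarz inequality, the mean arrival time of the $\nu$-th input after $0$ is
\[
\tfrac12\av{g_q^2}+\sum_{s=1}^{\nu-1}\av{g_qg_{q+s}}\le2\nu X^*_{i-1}\le4\nu X_{i-1}.
\]
The first spike after $0$ occurs no later than this arrival plus the smallest of the $\nu$ clocks. Hence $X_i\le4\nu X_{i-1}+d_i/\nu$. Taking $\nu=\lceil\sqrt{d_i/(4X_{i-1})}\,\rceil$ gives \eqref{eq:big}.
\end{proof}

\subsection{Waiting times across a stretch}\label{ssec:stretch}
We will use the following elementary properties. The map $\psi_\rho$ is increasing and $1$-Lipschitz, and so is $x\mapsto\sqrt{\psi_\rho(x^2)}$. In addition, $\psi_\rho\circ\psi_{\rho'}=\psi_{\rho+\rho'}$, and $\psi_\rho(ax)\le a\psi_\rho(x)$ for $a\ge1$.

\begin{lemma}\label{lem:uncut}
For every uncut stretch $(j,n]$,
\begin{equation}\label{eq:uncut}
X_n\le4\psi_R(X_j^*)+8\sigma^2B .
\end{equation}
If its input is Poisson, then also
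\begin{equation}\label{eq:resist}
1/\beta_n\le\psi_R(1/\beta_j)+84\,\sigma(1+\sigma B).
\end{equation}
\end{lemma}

\begin{proof}
For $j\le i\le n$, set
\[
y_i=\psi_{R_{j,i}/2}(X_j^*),\qquad u_i=\sum_{j<s\le i}\beta_{s-1}d_s^2,\qquad v_i=\sum_{j<s\le i}d_s\sqrt{\ell_s}.
\]
We show by induction that $\sqrt{X_i}\le\sqrt{y_i+u_i}+v_i$ for $j<i\le n$. The same bound holds for $X_j^*$ at $i=j$. Assuming it for $X^*_{i-1}$, we get $\sqrt{X^*_{i-1}+\beta_{i-1}d_i^2}\le\sqrt{y_{i-1}+u_i}+v_{i-1}$. Then \eqref{eq:small} and the two Lipschitz properties give
\[
\sqrt{X_i}\le\sqrt{\psi_{r_i/2}(y_{i-1}+u_i)}+v_i\le\sqrt{y_i+u_i}+v_i .
\]
Now $u_n\le\sigma^2B$, and $v_n\le\sigma\sqrt L\le\sigma\sqrt B$ by the Cauchy--Schwarz inequality. Thus $X_n\le2y_n+8\sigma^2B$, which implies \eqref{eq:uncut}.

For Poisson input, $\psi_R(X_j^*)=\psi_R(1/\beta_j)=1/B$. If $\sigma B\le1/12$, then \eqref{eq:Lup} gives $\beta_n\ge B(1-6\sigma B)$, so that $1/\beta_n\le1/B+12\sigma$. Otherwise, \eqref{eq:X} and \eqref{eq:uncut} give $1/\beta_n\le8/B+16\sigma^2B\le1/B+84\sigma+16\sigma^2B$.
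\end{proof}

The first term of \eqref{eq:resist} has coefficient one. This allows us to cross any number of cuts without accumulating constant factors.

\begin{lemma}\label{lem:cuts}
If the cuts split a stretch $(j,n]$ into $\nu$ uncut pieces, then
\[
X_n\le64\,\psi_R(X_j)+336\sqrt\nu\,\sigma(1+\sigma B).
\]
\end{lemma}

\begin{proof}
Let $R_\alpha,\sigma_\alpha,B_\alpha$ be the parameters of the pieces, so that $B_\alpha\le B$. Set $\epsilon_\alpha=84\sigma_\alpha(1+\sigma B)$. By \eqref{eq:X} and \eqref{eq:uncut}, the mean waiting time at the end of the first piece is at most $8\psi_{R_1}(X_j)+\epsilon_1/2$. This settles the case $\nu=1$. It also shows that the inverse rate at that point is at most $16\psi_{R_1}(X_j)+\epsilon_1$.

All later pieces have Poisson inputs. By \eqref{eq:resist} and induction, the inverse rate at the end of piece $\alpha$ is at most
\[
16\,\psi_{R_1+\cdots+R_\alpha}(X_j)+\epsilon_1+\cdots+\epsilon_\alpha .
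\]
Applying \eqref{eq:uncut} to the last piece gives $X_n\le64\psi_R(X_j)+4\sum_\alpha\epsilon_\alpha$. Finally, $\sum_\alpha\sigma_\alpha\le\sqrt\nu\,\sigma$.
\end{proof}

\section{The stationary rates}\label{sec:rates}

This section turns the preceding estimates into statements about rates. Section~\ref{ssec:het} treats arbitrary trees and partitions up to universal factors. Section~\ref{ssec:airy} finds the exact strong-coupling asymptotics of the mean rate of the homogeneous chain.

\subsection{Two-sided bounds for heterogeneous trees}\label{ssec:het}
On a feedforward tree, define along each path from the root
\begin{equation}\label{eq:gamma}
\gamma_1=r_1,\qquad\gamma_i=r_i+\theta_i\gamma_{i-1},\qquad\text{where}\quad\theta_i=(1+a_i^2)^{-1/4},\quad a_i=\gamma_{i-1}/\mu_i .
\end{equation}

\begin{theorem}\label{th:rates}
There is a universal constant $C$ with the following property. Consider a feedforward tree of counting neurons, a partition scheme, and a neuron $v$ whose path from the root has $m$ segments. Then
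\[
\frac{\gamma_v}{C}\le\beta_v\le C\gamma_v
\qquad\text{and}\qquad
\frac{\gamma_v}{C\sqrt m}\le\hat\beta_v\le C\gamma_v .
\]
In particular, $C^{-2}\le\beta_v/\hat\beta_v\le C^2\sqrt m$.
\end{theorem}

\begin{proof}
We show that there are universal constants $A,A'$ such that, in a cut chain with at most $m$ segments,
\begin{equation}\label{eq:goal}
\beta_n\le A\gamma_n\qquad\text{and}\qquad\gamma_nX_n\le A'\sqrt m\qquad\text{for all }n .
\end{equation}
By \eqref{eq:X}, this gives the bounds on $\hat\beta_v$. The case $m=1$ gives those on $\beta_v$. Both inequalities hold for $n=1$, and we prove each by strong induction. Write $\Pi_{j,n}=\prod_{j<i\le n}\theta_i$. Unrolling \eqref{eq:gamma} gives $\gamma_n=\Pi_{j,n}\gamma_j+\sum_{j<i\le n}\Pi_{i,n}r_i$. Hence, for $j<n$,
\begin{equation}\label{eq:unroll}
\Pi_{j+1,n}\,(\theta_{j+1}\gamma_j+R_{j,n})\le\gamma_n\le\Pi_{j,n}\gamma_j+R_{j,n}.
\end{equation}

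\emph{Upper bound on the rate.} Let $\eta=\sqrt{1-c}$, with $c$ as in Lemma~\ref{lem:drop}. If $\Pi_{1,n}\ge\eta$, then $\beta_n\le r_1+R_{1,n}\le\gamma_n/\eta$. Otherwise, let $j$ be the largest index with $\Pi_{j,n}<\eta$. Consider the stretch $(j,n]$, and write $\theta=\theta_{j+1}$ and $a=a_{j+1}$. By \eqref{eq:unroll}, $\gamma_n\ge\eta(\theta\gamma_j+R)$.

Suppose that $\theta<\eta$. Then $a^2\theta^4=1-\theta^4\ge c$, so that $a^{-1/2}\le c^{-1/4}\theta$. By \eqref{eq:cons} and the induction hypothesis,
\[
\beta_n\le R+\sqrt{\mu_{j+1}\beta_j}\le R+\sqrt A\,a^{-1/2}\gamma_j\le\sqrt A\,c^{-1/4}\eta^{-1}\gamma_n .
\]
This is at most $A\gamma_n$ if $A$ is large enough.

Suppose that $\theta\ge\eta$. Then $\gamma_n\ge(1-c)(\gamma_j+R)$. Since $\gamma_i\le\gamma_j+R$ throughout the stretch,
\[
\sigma^2(\gamma_j+R)^2\ge\sum_{j<i\le n}a_i^2\ge-4\log\Pi_{j,n}\ge-4\log\eta\ge2c .
\]
Lemma~\ref{lem:drop} and the induction hypothesis give, for $A$ large enough,
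\[
\beta_n\le R+\max\Bigl\{(1-c)A\gamma_j,\ \frac{4(\gamma_j+R)}{\sqrt{2c}}\Bigr\}\le(1-c)A(\gamma_j+R)\le A\gamma_n .
\]

\emph{Upper bound on the waiting time.} Set $x_i=\gamma_iX_i$ and $\varepsilon=2^{-10}$. Let $j\in\{1,\ldots,n\}$ be the smallest index such that
\[
R_{j,n}<\gamma_n/2\qquad\text{and}\qquad\Pi_{j,n}>\varepsilon .
\]
The index $n$ satisfies both conditions, so $j$ exists. By \eqref{eq:unroll}, we have $\gamma_j\le\gamma_n/\varepsilon$, and $\gamma_i\ge\gamma_n/2$ for $j\le i\le n$. On the stretch $(j,n]$, it follows that
\[
(\gamma_n\sigma/2)^2\le\sum_{j<i\le n}a_i^2\le\Pi_{j,n}^{-4}\le\varepsilon^{-4}
\qquad\text{and}\qquad B\le(A/\varepsilon+1)\gamma_n .
\]
Lemma~\ref{lem:cuts} therefore gives a universal constant $C_1$ such that
\begin{equation}\label{eq:step}
x_n\le64\,\gamma_n\psi_R(X_j)+C_1\sqrt m .
\end{equation}
This also holds trivially if $j=n$.

If $r_j+R\ge\gamma_n/2$, then $X_j\le1/r_j$ shows that $x_n\le128+C_1\sqrt m$. This case includes $j=1$, because $\gamma_n\le r_1+R_{1,n}$.

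Otherwise, $j\ge2$ and $R_{j-1,n}<\gamma_n/2$. The minimality of $j$ forces $\Pi_{j-1,n}\le\varepsilon$. We also have $\Pi_{j-1,n}\le\theta_j\le(\gamma_{j-1}d_j)^{-1/2}$. By \eqref{eq:unroll},
\[
\gamma_n\le2\Pi_{j-1,n}\gamma_{j-1}\le2\min\bigl\{\varepsilon\gamma_{j-1},\sqrt{\gamma_{j-1}/d_j}\bigr\}.
\]
Together with \eqref{eq:big}, this gives $\gamma_nX_j\le8\varepsilon x_{j-1}+8\sqrt{x_{j-1}}$. Since $\psi_R(X_j)\le X_j$, inequality \eqref{eq:step} becomes
\[
x_n\le\tfrac12x_{j-1}+512\sqrt{x_{j-1}}+C_1\sqrt m .
\]
In both cases, the induction closes once $A'$ is large enough that $A'/2\ge512\sqrt{A'}+C_1$.
\end{proof}

\subsection{Exact asymptotics for the homogeneous chain}\label{ssec:airy}
The \emph{homogeneous chain} has neurons $1,2,\ldots$ with $r_i=r$ and $\mu_i=\mu$. We assume $\mu\ge r$ and set
\[
k_*=(\mu/r)^{2/3},\qquad\beta_*=(r\mu^2)^{1/3}=rk_* .
\]
The map $T(\gamma)=r+\gamma(1+\gamma^2/\mu^2)^{-1/4}$ in \eqref{eq:gamma} is increasing. On $[0,\beta_*]$, it satisfies $T(\gamma)\ge\gamma+r-\gamma^3/(4\mu^2)\ge\gamma+3r/4$. Moreover, $T(4\beta_*)\le4\beta_*$. Indeed, this reads $4(1-(1+16x)^{-1/4})\ge x$ for $x=1/k_*\in(0,1]$, which holds by concavity. Therefore,
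\begin{equation}\label{eq:hom}
\min\{3ir/4,\beta_*\}\le\gamma_i\le4\beta_* .
\end{equation}
By Theorem~\ref{th:rates}, every neuron of depth at least $k_*$ has a rate within a universal factor of $\beta_*$. For the mean rate, we can identify the constant.

\begin{theorem}\label{th:airy}
Let $\Ai$ be the Airy function and let $\kappa=-\Ai'(0)/\Ai(0)=0.729\ldots$. There is a universal constant $C$ such that the true rates of the homogeneous chain with $\mu\ge r$ satisfy
\[
\limsup_{n\to\infty}\Bigl|\frac1n\sum_{i=1}^n\beta_i-\kappa\beta_*\Bigr|\le C\,(r/\mu)^{1/3}\beta_* .
\]
\end{theorem}

\begin{proof}
Choose the unit of time so that $\beta_*=1$. Then $d=1/\mu=(r/\mu)^{1/3}\le1$ and $r=d^2$. All implied constants below are universal. By \eqref{eq:goal} and \eqref{eq:hom}, we have $\beta_i=O(1)$ for all $i$, and $X_i=O(1)$ for $i\ge k_*$.

Define $\varphi$ on $[0,\infty)$ by $\varphi(0)=0$ and $\varphi'(g)=-\int_g^\infty\Ai(s)\dd s/\Ai(0)$. It is bounded, and we extend it to $\mathbb R$ with three bounded continuous derivatives. Let
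\[
\chi(g)=2\int_0^g\varphi(s)\dd s-g\varphi(g).
\]
Then $\chi(0)=0$, the derivative $\chi'=\varphi-g\varphi'$ is bounded, and $\chi''=-g\varphi''$. Airy's equation $\Ai''(g)=g\Ai(g)$ gives $(\varphi''+\chi)''=0$. Evaluating at zero, we find
\begin{equation}\label{eq:adj}
\varphi''(g)+\chi(g)=1-\kappa g .
\end{equation}

For a stationary train $N$, write $N[f]=\av{f(g_q)}$. Fix $i\ge2$, and use the notation of Section~\ref{ssec:one}. Let $D$ be the set of times $D_q$, let $P=\{t_q+e_q\}$, and let $P^+$ be the union of $P$ with the spontaneous spikes of neuron $i$. We compare $N_i$ with $N_{i-1}$ in three steps.

First, $N_i\subset P^+$, and the point $t_q+e_q$ is within $h_q$ of $N_i$. Lemma~\ref{lem:move} and \eqref{eq:h} give
\[
N_i[\varphi]=P^+[\varphi]+O(d\ell_i).
\]

Second, the spontaneous spikes are independent of $P$. They split an interval of length $g$ into pieces whose values of $\varphi$ have mean sum
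\[
e^{-rg}\varphi(g)+\int_0^g\bigl(2r+r^2(g-s)\bigr)e^{-rs}\varphi(s)\dd s=\varphi(g)+r\chi(g)+O(r^2g^2).
\]
The mean waiting time of $P$ is at most $X_{i-1}+d$. Also, $P[\chi]=N_{i-1}[\chi]+O(d\beta_{i-1})$ by Lemma~\ref{lem:move}. Hence
\[
P^+[\varphi]=P[\varphi]+d^2N_{i-1}[\chi]+O(d^3+d^4X_{i-1}).
\]

Third, Lemma~\ref{lem:move} gives $P[\varphi]=D[\varphi]+O(d\ell_i)$. Since $\varphi(0)=0$, we have $D[\varphi]=\av{\varphi(D_q-D_{q-1})}$. Using \eqref{eq:h} again, and then Taylor's formula,
\[
P[\varphi]=\av{\varphi(g_q+e_q-e_{q-1})}+O(d\ell_i)=N_{i-1}[\varphi]+d^2N_{i-1}[\varphi'']+O(d\ell_i+d^3).
\]

Combining the three steps with \eqref{eq:adj} and $\av{g_q}=1$, we obtain
\[
N_i[\varphi]-N_{i-1}[\varphi]=d^2(\beta_{i-1}-\kappa)+O(d\ell_i+d^3+d^4X_{i-1}).
\]
We sum over $2\le i\le n+1$. The left side telescopes and stays bounded, since $|N_i[\varphi]|\le\|\varphi'\|_\infty$. By \eqref{eq:cons}, $\sum\ell_i\le(n+1)d^2$. Dividing by $nd^2$ and letting $n\to\infty$ leaves an error $O(d)$, as claimed.
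\end{proof}

\section{Lower bounds for replica-mean-field models of any order}\label{sec:lower}

This section shows what larger constituents can and cannot achieve. Section~\ref{ssec:worst} determines the worst-case error of the best scheme of order $k$. Section~\ref{ssec:exp} treats the strong-coupling limit of the homogeneous chain. Section~\ref{ssec:beyond} gives two examples that are not trees.

\subsection{The optimal worst-case error}\label{ssec:worst}
Let $F_l(\beta)$ be the output rate of an uncut stretch of $l$ neurons, with common parameters $r$ and $\mu$, under Poisson input of rate $\beta\ge0$. By \eqref{eq:Llow},
\begin{equation}\label{eq:G}
F_l(\beta)\le G_l(\beta):=\beta+lr-\tfrac1{96}\,\beta\bigl(1-e^{-\beta\sqrt l/\mu}\bigr).
\end{equation}
The function $G_l$ is increasing, since the derivative of $\beta(1-e^{-\beta s})$ is at most $2$. An upper bound on the estimates at one depth can therefore be propagated downward, however the scheme averages them.

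\begin{theorem}\label{th:lower}
There is a universal constant $C$ with the following properties. Give all edges weight $1$, the root reset rate $n^{-1/2}$, and all other neurons reset rate $n^{-2}$.
\begin{itemize}
\item[(a)] On the chain of $n$ neurons, in every scheme of order $k\le n$, every estimate of the last neuron is at most $C\sqrt{k/n}\,\beta_n$.
\item[(b)] On the complete binary tree with $n$ levels, every partition scheme of order $k<2^n$ has a leaf $v$ with $\hat\beta_v\le C\sqrt{\log(k+1)/n}\,\beta_v$.
\end{itemize}
Conversely, each of these two graphs has a partition scheme of order $k$ whose error factor is at most $C\sqrt{n/k}$ and $C\sqrt{n/\log(k+1)}$, respectively, for all positive weights and reset rates.
\end{theorem}

\begin{proof}
By \eqref{eq:gamma}, $\gamma_i^{-2}\le\gamma_{i-1}^{-2}(1+\gamma_{i-1}^2)^{1/2}\le\gamma_{i-1}^{-2}+1/2$. Thus $\gamma_n^{-2}\le3n/2$. By Theorem~\ref{th:rates}, the true rate at depth $n$ is at least a constant times $n^{-1/2}$.

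For (a), it suffices to show that every estimate at depth $i$ is at most $H\sqrt k/i$, where $H=1000$. We argue by induction on $i$. By \eqref{eq:cons}, all estimates are at most $r_1+\cdots+r_n\le2/\sqrt n$. We may therefore assume $H\sqrt k/i<2/\sqrt n$, which implies $i>2k$. An estimate at depth $i$ then has the form $F_l(\beta)$, where $1\le l\le k$ and
\[
\beta\le b:=\frac{H\sqrt k}{i-l}\le\frac4{\sqrt n}.
\]
We have $b\sqrt l\le4$, and $1-e^{-x}\ge x/5$ on $[0,4]$. Hence \eqref{eq:G} gives
\[
F_l(\beta)-\frac{H\sqrt k}{i}\le\frac{H\sqrt k\,l}{i(i-l)}+\frac l{n^2}-\frac{H^2k\sqrt l}{480(i-l)^2}\le\frac{\sqrt k\,l}{(i-l)^2}\Bigl(H+1-\frac{H^2}{480}\Bigr)<0 .
\]

For (b), let $k'=\lfloor\log_2(k+1)\rfloor$. No constituent contains a complete subtree with $k'+1$ levels. Start from the root and repeatedly move to a nearest descendant outside the current constituent. When at most $k'$ levels remain, finish the path arbitrarily. All segments of this path have at most $k'$ neurons. Its estimates are those of a partition scheme of order $k'$ on the chain, so (a) applies.

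For the converse, cut the chain into consecutive blocks of $k$ neurons, and the tree into subtrees with $k'$ levels, the last ones being possibly smaller. Apply Theorem~\ref{th:rates} with $m\le\lceil n/k\rceil$ and $m\le\lceil n/k'\rceil$, respectively.
\end{proof}

The networks in (a) and (b) do not depend on $k$ or on the scheme. The lower bounds thus hold even when the constituents are chosen with full knowledge of the parameters.

\subsection{The strong-coupling exponent}\label{ssec:exp}
The failure does not require a special root. It also occurs when all neurons are identical. Write $p_k=4^{-k}\binom{2k}k$.

\begin{theorem}\label{th:exponent}
Consider the homogeneous chain with $\mu\ge r$.
\begin{itemize}
\item[(a)] If $k\le k_*$, every estimate of every scheme of order $k$ is at most
\[
192\,k^{1/4}\sqrt{r\mu}=192\,(k/k_*)^{1/4}\beta_* .
\]
\item[(b)] If $k\ge k_*$, the partition into consecutive blocks of $k$ neurons has an error factor bounded by a universal constant.
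\item[(c)] Fix $k$ and $\delta\in(0,1)$, and set $b_k=\sqrt{r\mu/(2p_k)}$. If $\mu/r$ is large enough, every estimate of every scheme of order $k$ is at most $(1+\delta)b_k$. Moreover, consecutive blocks of $k$ neurons give estimates of at least $(1-\delta)b_k$ at all sufficiently large depths.
\end{itemize}
\end{theorem}

\begin{proof}
Every estimate has the form $F_l(\beta)$ with $l\le k$, where $\beta$ is zero or an average of estimates at a smaller depth.

(a) Let $b=192k^{1/4}\sqrt{r\mu}$ and $x=b\sqrt l/\mu$. Then $x\le192(k/k_*)^{3/4}\le192$, so that $1-e^{-x}\ge\frac12\min\{1,x\}\ge x/384$. It follows that
\begin{equation}\label{eq:barrier}
\tfrac1{96}\,b\,(1-e^{-x})\ge\frac{b^2\sqrt l}{96\cdot384\,\mu}=r\sqrt{kl}\ge lr .
\end{equation}
Thus $G_l(b)\le b$ for all $l\le k$, and (a) follows by induction on the depth.

(b) The estimates in the first block are exact. For a later neuron, consider the chain formed by its own block and the preceding one. If the latter has a Poisson input, represent that input by a new root attached to it. This cut chain has two segments. Since $T$ is increasing, its recursion \eqref{eq:gamma} gives at least $3\beta_*/4$ at our neuron, by \eqref{eq:hom}. By Theorem~\ref{th:rates}, the estimate is at least a constant times $\beta_*$. The same theorem, applied to the whole chain, bounds it above by a constant times $\beta_*$. The true rate is also within a universal factor of $\beta_*$.

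(c) We first compute $\E M$ for $l$ identical neurons. By \eqref{eq:M}, $\mu M$ is a standard exponential variable plus $\max_{0\le s<l}S_s$, where $S$ is a random walk whose steps are differences of two independent standard exponentials. Kac's identity \cite{Kac}, valid for walks with i.i.d.\ integrable steps, states that
\[
\E\max_{0\le s<l}S_s=\sum_{s=1}^{l-1}\frac{\E S_s^+}{s}.
\]
We can write $S_s=(2Y-1)\Gamma$, where $Y$ is $\mathrm{Beta}(s,s)$ and $\Gamma$ is an independent $\mathrm{Gamma}(2s)$ variable. Since $\int_{1/2}^1(2y-1)(y-y^2)^{s-1}\dd y=4^{-s}/s$, we get $\E S_s^+=sp_s$. Hence $\mu\E M=\sum_{s=0}^{l-1}p_s=2lp_l$.

As $\mu/r\to\infty$, inequality \eqref{eq:Lup} now gives, uniformly for $l\le k$ and $0\le\beta\le2b_k$,
\[
F_l(\beta)=\beta+lr\Bigl(1-\frac{p_l}{p_k}\frac{\beta^2}{b_k^2}\Bigr)+o(r).
\]
For large $\mu/r$, the explicit part is increasing on $[0,2b_k]$. Since $p_l\ge p_k$, each $F_l$ maps $[0,(1+\delta)b_k]$ into itself. This proves the upper bound. For consecutive blocks, we have $F_k(\beta)\ge\beta+\delta r/4$ whenever $\beta\le(1-\delta/2)b_k$. We also have $|F_l(\beta)-\beta|=O(r)=o(b_k)$ on $[0,2b_k]$. The estimates therefore eventually exceed $(1-\delta)b_k$ and stay above it.
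\end{proof}

Since $p_1=1/2$ and $p_2=3/8$, first-order RMF predicts $\sqrt{r\mu}$ at leading order, and the best pair scheme predicts $(2/\sqrt3)\sqrt{r\mu}$. In this limit, the pair-partition model of \cite{BT21} with consecutive pairs is optimal among all schemes of order two. It gains about $15\%$ over first order, while by Theorem~\ref{th:airy} the true mean rate is larger than both by a factor of order $(\mu/r)^{1/6}$.

\subsection{Networks that are not trees}\label{ssec:beyond}
Neither side of the comparison in Theorem~\ref{th:rates} extends to general networks. The first example below quantifies, at every order, the remark on cyclic networks made in \cite{BT19}. The second is a branch of the tree of interacting pairs simulated in \cite{BT21}, with different parameters.

\begin{proposition}
(a) Consider the directed ring of $K$ counting neurons with weight $\mu$ and reset rate $r$. If $k<K$ and $k\le k_*$, every estimate in every solution of a scheme of order $k$ is at most $192k^{1/4}\sqrt{r\mu}$. The true rates are at least $\mu/K$.

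(b) Consider a root $v_0$ and pairs $(u_i,v_i)$, $1\le i\le n$. Give the edge $v_{i-1}\to u_i$ weight $\epsilon^{2i}$, and the edges $v_{i-1}\to v_i$ and $u_i\to v_i$ weight $\epsilon^{2i-1}$. Give the root reset rate $\rho$, and all other neurons reset rate $\rho^2$. For the partition into the root and these pairs,
\[
\lim_{\epsilon\to0}\,\lim_{\rho\to0}\,\hat\beta_{v_n}/\beta_{v_n}=2^{n-1}.
\]
\end{proposition}

\begin{proof}
(a) No constituent contains the whole ring. By \eqref{eq:G}, the largest estimate $\bar\beta$ therefore satisfies $\bar\beta\le G_l(\bar\beta)$ for some $l\le k$. The function $\beta-G_l(\beta)$ is strictly increasing, so \eqref{eq:barrier} gives the stated bound. In the true ring, the most recent spike is always pending at the next neuron. Hence $\sum_i\lambda_i\ge\mu$, and the claim follows by symmetry.

(b) Consider a fixed finite acyclic network whose Poisson sources have total rate $O(\rho)$. For each source event, draw in advance the clocks along all directed paths. The resulting cascade has bounded size and finite mean duration, so it overlaps another cascade with probability $O(\rho)$. Up to $O(\rho^2)$, rates can thus be computed by treating each source event in an otherwise empty network.

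It follows that $\beta_{v_n}/\rho$ tends to the mean number of spikes of $v_n$ caused by one spike of the root. Likewise, $\hat\beta_{v_n}/\rho$ tends to the product over $i$ of the mean number of spikes of $v_i$ caused by one spike of $v_{i-1}$.

Now let $\epsilon\to0$. Suppose that $v_{i-1}$ emits one or two spikes within a time of order $\epsilon^{-(2i-2)}$. With probability tending to one, they all arrive before any clock of pair $i$ rings. Then $v_i$ fires once after a time of order $\epsilon^{-(2i-1)}$. Later, $u_i$ fires once after a time of order $\epsilon^{-2i}$, and $v_i$ fires a second time. All spike counts are bounded, so their means converge. By induction, the true mean tends to $2$. Each of the $n$ factors in the product also tends to $2$.
\end{proof}

\appendix
\section{Palm calculus for interspike intervals}

We use the following standard consequence of stationarity and Fubini's theorem; see \cite{BB}. Suppose that the points of a stationary train carry nonnegative masses. If these masses are moved or spread along the time axis by a rule that commutes with time shifts, their mean per unit time does not change. In particular, $\av{f_{q+1}}=\av{f_q}$.

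Let $Z$ be a nonnegative process, jointly stationary with the train. Let $D_q$ be nondecreasing times attached to its points in a shift-equivariant way, such that the intervals $[D_{q-1},D_q)$ cover $\mathbb R$. The same principle gives
\begin{equation}\label{eq:inv}
\E Z(0)=\Bigl\langle\int_{D_{q-1}}^{D_q}Z(s)\dd s\Bigr\rangle .
\end{equation}
Take $D_q=t_q$, for a train that is almost surely nonempty, with rate $\beta$ and mean waiting time $X$. Then
\begin{equation}\label{eq:palm}
\av{g_q}=1,\qquad X=\tfrac12\av{g_q^2},\qquad1\le\av{1}\av{g_q^2}=2\beta X,
\end{equation}
where the last step is the Cauchy--Schwarz inequality.

Finally, we bound the effect of moving points on the sum $N[f]=\av{f(g_q)}$.

\begin{lemma}\label{lem:move}
Let $N$ and $N'$ be jointly stationary, almost surely nonempty, simple trains with finite rates. Let $\Delta(N,N')$ be the mean per unit time of the sum of the distances from the points of $N$ to the set $N'$. If $f$ is $\Lambda$-Lipschitz and $f(0)=0$, then
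\[
|N[f]-N'[f]|\le2\Lambda\bigl(\Delta(N,N')+\Delta(N',N)\bigr).
\]
\end{lemma}

\begin{proof}
Splitting an interval into lengths $a$ and $b$ changes the sum by $|f(a)+f(b)-f(a+b)|\le2\Lambda\min\{a,b\}$. Insert the points of $N'\setminus N$ into the intervals of $N$ one at a time. At each insertion, $\min\{a,b\}$ is at most the distance from the new point to $N$. Hence $|(N\cup N')[f]-N[f]|\le2\Lambda\,\Delta(N',N)$. Exchanging $N$ and $N'$ and adding the two bounds gives the claim.
\end{proof}

\end{document}
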